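# A Short Proof of the Farthest-First Guarantee for Facility Accessibility Improvement on Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A facility accessibility improvement problem asks for $k$ new edges that bring the clients of a network closer to a fixed facility. For connected, undirected, unweighted networks, the main theorem of Thach, Wang, and Chan states that farthest-first traversal is a $(2-1/OPT)$-approximation for the maximum client distance. Their proof first rewires an optimal solution, then clusters the network, and then treats three cases. We give a two-paragraph proof that needs none of these steps and uses no lemma. It applies the pigeonhole principle once, to the first added edge on each of $k+1$ shortest paths. Ties may be broken arbitrarily when $OPT\ge 2$. When $OPT=1$, we require ties to favor clients that are not adjacent to the facility. Every run that returns $k$ new edges meets this requirement, and the bound can fail without it.**

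***Index Terms*—network, edge addition, approximation algorithms, farthest-first traversal**

## I. Introduction

A hospital or a school usually stays where it was built, but the network around it can still be improved. Berman, Ingco, and Odoni [2] studied how to modify a network so as to reduce the worst travel distance to such a facility. Thach, Wang, and Chan [1] consider the version in which $k$ edges may be added to an unweighted network, and call it a *facility accessibility improvement problem (FAIP)*. The largest distance from a client to the facility is the *maximum accessibility cost (MAC)*, and $OPT$ denotes its least attainable value.

Their main theorem [1, Theorem 2] says that farthest-first traversal achieves MAC at most $2\,OPT-1$. Theirs is the only earlier proof of this bound that we know of, and it has three stages. An exchange argument [1, Lemma 1] produces an optimal solution whose edges all meet the facility. That solution is used to partition the nodes into $k+1$ clusters. The cost in a given cluster is then bounded in three cases: the algorithm selects a client in that cluster, or in the facility's cluster, or twice in some other cluster. The purpose of this note is to remove all three stages.

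### A. Our Contributions

1) We prove the bound directly, for arbitrary client locations in a connected, undirected, unweighted network. If the bound failed, there would be $k+1$ clients far from each other and from the facility. In any optimal network, two of them reach the facility by the same first added edge, so they are close after all.

2) We make explicit a tie-breaking condition that matters only when $OPT=1$, and that every run with a feasible output satisfies. One case of the proof in [1] yields $OPT+1$, which exceeds $2\,OPT-1$ at this value. Our proof covers this value too.

Two examples, which the proof does not use, show that the bound is attained and that the tie-breaking condition cannot be dropped.

### B. Related Works

**Farthest-First Traversal.** The traversal is due to Gonzalez [3]. So is the plan of our proof, which shows that the selected points and one badly served point are pairwise far apart and then applies the pigeonhole principle. Liu et al. [4, Lemma 2] obtain a factor of 2 when the traversal places $k$ new servers alongside existing ones for unit-weight clients. They confine attention to the clients that need a new server in an optimal solution. Inequality (2) below plays the same role.

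**Optimizing Diameter and Node Eccentricity.** Li, McCormick, and Simchi-Levi [5] used the traversal to reduce the diameter by adding edges. Bilò, Gualà, and Proietti [6] improved its ratio for that problem to $2+2/OPT$. Adapting their approach, Frati et al. [7, Lemma 3] follow a set of far-apart nodes while the optimal edges are inserted one at a time. We need no such induction, because all our paths end at the same node. When every node is a client, a ratio of $2+1/OPT$ for MAC is attributed in [1] to Perumal, Basu, and Guan [8].

**Structure of Optimal Solutions.** The exchange lemma of [1] extends results of Meyerson and Tagiku [9] and of Demaine and Zadimoghaddam [10]. Its proof starts from the standard fact that shortest paths to a common destination cross a shared edge in the same direction. We use this fact as well, but exchange no edges. The ingredients of our proof are therefore classical. The simplification comes from running Gonzalez's count on the edges of an unmodified optimal solution.

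### C. Outline

Section II defines the problem. Section III gives the algorithm, the proof, and the examples. Section IV concludes.

## II. Preliminaries: Notations and Problems

### A. Notations

As in [1], the network $G=(V,E)$ is simple, connected, undirected, and unweighted. We write $d^H$ for the shortest-path distance in a network $H$, and abbreviate $d=d^G$. The set of non-edges of $G$ is $\overline E$, and $G+A$ is the network obtained by adding $A\subseteq\overline E$.

The facility is a node $s$. The clients $N=\{1,\dots,n\}$ have locations $x_1,\dots,x_n\in V$, which need not be distinct. Let $X$ be the set of these locations. The MAC of a network $H$ on $V$ is
$$a_N^m(H,s)=\max_{x\in X} d^H(x,s).$$

### B. The Facility Accessibility Improvement Problem

**Minimizing MAC.** The input consists of $G$, $s$, the client locations, and an integer $k$ with $1\le k\le|\overline E|$. A feasible solution is a set $A\subseteq\overline E$ of size $k$, and $OPT$ is the minimum of $a_N^m(G+A,s)$ over all feasible solutions.

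If every client is at $s$, then all solutions have cost zero and the expression $2-1/OPT$ is undefined. We therefore assume $OPT\ge1$ throughout.

## III. Farthest-First Traversal for FAIPs

### A. Minimizing MAC

Algorithm 1 is the algorithm of [1]. We store $D$ only at client locations, since its other values are never read.

---

**Algorithm 1** Farthest-First Traversal (FFT) [1]

**Input:** $G$, $s$, $X$, $k$

**Output:** An augmented network $G'$

1. $D(x)\leftarrow d(x,s)$ for all $x\in X$
2. **for** $i=1,\dots,k$ **do**
3. $\quad$ choose $v_i\in\arg\max_{x\in X}D(x)$
4. $\quad$ $D(x)\leftarrow\min\{D(x),d(x,v_i)\}$ for all $x\in X$
5. **end for**
6. **return** $G'=G+\big(\{(s,v_1),\dots,(s,v_k)\}\cap\overline E\big)$

---

Line 3 does not say how to break ties, and a careless choice can select a client that is already adjacent to $s$. We use the following condition.

> **(T)** If some maximizer $x$ in line 3 has $d(x,s)\ge2$, then $v_i$ is such a maximizer.

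The condition can always be enforced. It holds automatically in every run that outputs a feasible solution, since such a run has $d(v_i,s)\ge2$ for all $i$. If a run adds fewer than $k$ edges, its output can be padded with arbitrary non-edges, which increases no distance.

**Theorem 1** (cf. [1, Theorem 2])**.** *Consider any run of Algorithm 1, subject to (T) if $OPT=1$. Then*
$$a_N^m(G',s)\le 2\,OPT-1,$$
*so the approximation ratio is at most $2-\frac1{OPT}$. The run has $k$ steps and makes $O(kn)$ distance computations.*

*Proof.* Let $R=OPT$, and suppose that some $x\in X$ has $d^{G'}(x,s)\ge 2R$. Then $d(x,s)\ge 2R$, and $d(x,v_i)\ge 2R-1$ for all $i$ because $d^{G'}(v_i,s)\le1$. Hence $D(x)\ge 2R-1$ throughout the run, and each $v_i$ had $D(v_i)\ge 2R-1$ when it was chosen. Setting $v_{k+1}=x$, we obtain that
$$s,v_1,\dots,v_{k+1}\ \text{ are pairwise at distance at least } 2R-1 \text{ in } G. \tag{1}$$
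Moreover,
$$d(v_i,s)>R\qquad\text{for } i=1,\dots,k+1. \tag{2}$$
For $R\ge2$ this follows from (1). For $R=1$, a client within distance 1 of $s$ has $D\le 1\le D(x)$, so (T) prevents it from being chosen over $x$.

Now let $E^*$ be any optimal solution, and take a shortest path in $G+E^*$ from each of $v_1,\dots,v_{k+1}$ to $s$. Each path has length at most $R$, so by (2) it uses an edge of $E^*$. Since $|E^*|=k$, two of the paths, say those from $v_i$ and $v_j$ with $i\ne j$, have the same *first* edge of $E^*$. The distance to $s$ in $G+E^*$ decreases along a shortest path, so both paths enter this edge at its endpoint $u$ farther from $s$. Up to $u$, each path has at most $R-1$ edges, all of them in $G$. Therefore
$$d(v_i,v_j)\le d(v_i,u)+d(u,v_j)\le 2R-2,$$
contradicting (1). This proves the bound. Lines 1 and 4 compute at most $(k+1)n$ distances in total. □

### B. Tightness and Tie-Breaking

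**Example 2 (the bound is attained).** It is remarked in [1] that the analysis is tight. Here is an instance for every $k\ge1$ and $R\ge2$. Join $s$ to a node $c$ by a path of length $R$. Attach to $c$ another $k+1$ paths of length $R-1$, disjoint except at $c$, and put a client at the free end of each.

The clients are at distance $2R-1$ from $s$ and $2R-2$ from each other. Every run leaves some client unselected, and that client has cost $2R-1$ in $G'$. Any solution containing $(s,c)$ has MAC at most $R$, so $OPT\le R$. Condition (T) holds automatically here, so Theorem 1 gives $OPT\ge R$. The algorithm's cost is thus exactly $2\,OPT-1$.

**Example 3 (ties matter when $OPT=1$).** Let $G$ be the path $(s,a,b,c)$, with clients at $a,b,c$ and $k=2$. Adding $(s,b)$ and $(s,c)$ shows that $OPT=1$. The algorithm first chooses $c$, after which $D(a)=D(b)=1$.

A run that violates (T) chooses $a$ next. It spends that step on an existing edge and leaves $b$ at distance $2>2\,OPT-1$. The pseudocode of [1] permits this run, although its output is not a feasible solution. A condition such as (T) must therefore be read into the original statement as well.

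## IV. Conclusions

The $(2-1/OPT)$ guarantee for farthest-first traversal, with ties broken by (T) when $OPT=1$, follows from a single count. A violation would produce $k+1$ clients whose shortest paths in an optimal network have distinct first added edges, and only $k$ edges were added. No characterization of optimal solutions is needed.
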